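# Measuring the Information in $k$-way Co-occurrences for Learning Word Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Word embeddings are usually learnt from counts of word pairs, and counts of $k>2$ words have been proposed as a richer signal. We determine how much richer it is. In the Gaussian random walk model of text, with $d$-dimensional embeddings and a large vocabulary, $k$-way co-occurrences lose only an $O(d^{2-k})$ fraction of the Fisher information in the text. This holds for all perturbations of the embeddings, all context lengths and all speeds of the walk, and the exponent is optimal. Pairs lose a vanishing fraction if and only if the discourse persists for $o(d^2)$ words. We then remove the Gaussian assumptions. In every log-linear model with mildly regular continuous priors, triples become fully efficient as contexts grow, whereas pairs never do. With clustered discourses and shorter contexts, no fixed order is enough.

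## 1 Introduction

Many methods for learning word embeddings use a corpus only through a table of word pairs. GloVe fits this table directly (Pennington et al., 2014), and skip-gram factorises it implicitly (Levy and Goldberg, 2014). Bollegala et al. (2017) asked what more could be learnt by counting sets of $k$ words. In the random walk model of Arora et al. (2016), they approximated the log-probability of $k$ words by the squared norm of the sum of their embeddings. Embeddings trained on that formula showed small gains, mostly at $k=3$.

This leaves open the underlying statistical question: *how much of the information that a text carries about the embeddings survives in its $k$-way co-occurrences?* Counting pairs certainly discards something. The following two corpora have the same pair counts and no triple in common.

(a) {*river, bank, flood*}, {*river, loan, rate*}, {*city, bank, rate*}, {*city, loan, flood*}

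(b) {*river, bank, rate*}, {*river, loan, flood*}, {*city, bank, flood*}, {*city, loan, rate*}

However, the discarded part may be noise. Because the table grows exponentially with $k$, we would like to know the smallest $k$ at which counting is as accurate as maximum likelihood on the full text.

There are two obstacles. First, the known formulas treat the partition function as fixed. Information is a derivative with respect to the embeddings, and the derivative of the partition function involves co-occurrences of every order. Second, embeddings can be perturbed in arbitrarily many ways, and a guarantee has to cover all of them.

Our contributions are as follows.

- We prove that in the Gaussian random walk model $k$-way co-occurrences lose an $O(d^{2-k})$ fraction of the information, uniformly over perturbations, context lengths and walks (§3).
- We show that pairs stop being sufficient when the discourse persists for about $d^2$ words. We compute the limiting loss at this scale for every $k$, which shows that the exponent $2-k$ is optimal (§3).
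- We prove that for general continuous priors and long contexts, the smallest fully efficient order is exactly three. We also give a clustered model in which any prescribed order is needed (§4).
- We transfer the Gaussian guarantees from a continuous vocabulary to large finite ones (§5).

## 2 Related Work

Arora et al. (2016) related pair probabilities to embeddings in the random walk model, and Arora et al. (2018) used a variant with Gaussian discourses. Bollegala et al. (2017) extended the relationship to $k$ words. Sharan and Valiant (2017) and Bailey and Aeron (2017) trained embeddings by factorising tables of triples. Frandsen and Ge (2019) added a three-word interaction to the model. More recent work studies the geometry implied by pair statistics (Karkada et al., 2026) and their sampling uncertainty (Fan, 2026). We know of no earlier comparison between the information in these tables and that in the text.

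For finite mixtures, three observations often suffice to *identify* the parameters (Allman et al., 2009) and to estimate them consistently (Anandkumar et al., 2014). Such results do not say whether higher orders would reduce the variance. Bing et al. (2024) compare moment and likelihood methods for softmax mixtures, with the word vectors known.

Our measure of information is the standard one for estimating equations (Godambe, 1960; Hansen, 1982). It has been used to assess pairwise likelihoods in parametric models (Cox and Reid, 2004; Varin et al., 2011). We optimise over all statistics of order $k$ and over an infinite-dimensional parameter.

Several of our tools are classical. We use Wick calculus (Janson, 1997) and the decomposition of $U$-statistics (Hoeffding, 1948). Statistics whose mean is zero for every value of a latent variable appear in Lindsay (1983) and Bonhomme (2012). The use of Cauchy's equation for three observations is familiar from characterisation theorems (Kagan et al., 1973). The upper bound in Theorem 5 is a low-degree likelihood calculation (Kunisky et al., 2019).

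## 3 Information in $k$-way word co-occurrences

We identify a word with its embedding and describe the vocabulary by a probability measure $\gamma$ on $\mathbb R^d$. A context of length $L$ has discourse vectors $c_1,\dots,c_L$ with a known joint law $\mu$ and a common marginal. Given the discourses, the words $x_1,\dots,x_L$ are independent. Word $x_t$ has density $p(\cdot\mid c_t)$ with respect to $\gamma$, where

$$p(x\mid c)=\frac{\exp(x^\top c)}{Z(c)},\qquad Z(c)=\int \exp(x^\top c)\,d\gamma(x).\tag{1}$$

We say that the discourse is *constant* if $c_1=\dots=c_L$.

Suppose that each word $x$ is moved to $x+\epsilon\phi(x)$ and given a bias $\epsilon\beta(x)$. We call $f(x,c)=\phi(x)^\top c+\beta(x)$ a *direction*. By Fisher's identity, the derivative of the log-likelihood of the context at $\epsilon=0$ is

$$s_f=\sum_{t=1}^L\mathbf E\big[\psi(x_t,c_t)\mid x_1,\dots,x_L\big],\qquad \psi=f-\mathbf E[f\mid c].\tag{2}$$

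We use (2) to define the *score* of every square-integrable direction. The Fisher information is $I(f)=\mathbf E s_f^2$. The variables $\psi(x_t,c_t)$ are uncorrelated, so

$$I(f)\le L\,\mathbf E\psi^2.\tag{3}$$

Let $\mathcal U_k$ be the closed span in $L^2$ of the functions that depend on at most $k$ of the words. These are the weighted sums of $k$-way co-occurrences, with weights that may depend on the words and their positions. Define

$$I_k(f)=\sup_{0\ne U\in\mathcal U_k}\frac{(\mathbf E\,s_fU)^2}{\mathbf E\,U^2},\qquad \Delta_k=\sup_{f:\,I(f)>0}\Big(1-\frac{I_k(f)}{I(f)}\Big).$$

Since $\mathbf E\,s_fU$ is the derivative of $\mathbf E\,U$, the quantity $I_k(f)$ is the best signal-to-noise ratio that $k$-way counts offer. Equivalently, $I(f)-I_k(f)$ is the squared distance from $s_f$ to $\mathcal U_k$. We call $\Delta_k$ the *loss*. For a constant discourse the score is symmetric in the words, so unordered counts attain $I_k$.

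In the *Gaussian model*, $\gamma=\mathcal N(0,I_d)$. The $d$ coordinates of the discourse sequence are independent copies of $\mathcal N(0,K/d)$, where $K$ is any $L\times L$ correlation matrix. Thus discourses have length close to one, and $x_t=c_t+g_t$ with independent standard Gaussian $g_t$. The *memory* of the discourse is

$$\tau=\max_t\sum_s|K_{st}|.$$

The *random walk* is the case $K_{st}=\varrho^{|s-t|}$ with $0\le\varrho\le1$. Its memory is of order $\min(L,1/(1-\varrho))$.

Write $\hat c_t=\mathbf E[c_t\mid x_1,\dots,x_L]$, which is linear in the words. For a form $q$ of degree $m$ in centred Gaussian variables, the Wick product ${:}q{:}$ is $q$ minus its projection onto polynomials of lower degree. We use three standard facts (Janson, 1997, Chapters 2–4):

- Wick products of different degrees are orthogonal, and together they span $L^2$.
- The inner product of ${:}\ell_1\cdots\ell_m{:}$ and ${:}\ell_1'\cdots\ell_m'{:}$ is the permanent of $(\operatorname{Cov}(\ell_i,\ell_j'))$.
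- Conditioning on jointly Gaussian variables acts on each factor separately.

**Lemma 1.** *In the Gaussian model, the constants and the directions ${:}A(c,x,\dots,x)+B(x,\dots,x){:}$ span a dense set of directions. Here $A,B$ are tensors of a common order $m\ge1$, and $B$ is symmetric. The score of such a direction is*

$$\sum_t {:}A(\hat c_t,x_t,\dots,x_t)+B(x_t,\dots,x_t)-(A+B)(\hat c_t,\dots,\hat c_t){:}\,.\tag{4}$$

*Proof.* With $\kappa=1/(d+1)$ we have $\mathbf Ef^2=\mathbf E(\beta+\kappa\phi^\top x)^2+\kappa\,\mathbf E|\phi|^2$, so polynomial directions are dense. Passing between ordinary and Wick expansions preserves the property of being affine in $c$. Conditioning on $c$ replaces $x$ by $c$, and conditioning on the words replaces $c_t$ by $\hat c_t$. ∎

The first two terms of (4) are pair statistics. The third comes from the partition function and involves up to $m$ words, where $m$ is unbounded. Our main theorem says that a low order captures it nonetheless.

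**Theorem 1.** *In the Gaussian model with $d\ge100$, for every $L$, every $K$ and every $k\ge2$,*

$$\Delta_k\le 24\,(1+k/d)\,d^{\,2-k}.$$

In particular, triples always retain a $1-O(1/d)$ fraction of the information. For pairs the answer depends on the memory.

**Theorem 2.** *In the Gaussian model with $d\ge100$,*

$$\Delta_2\le \frac{405\,\tau\min(\tau,d)}{d^3}.$$

*For the random walk with $d\ge1000$ and $\tau\ge1000d$, we also have $\Delta_2\ge10^{-5}\,\tau/(\tau+d^2)$. Hence, for random walks with $d\to\infty$, $\Delta_2\to0$ if and only if $\tau=o(d^2)$.*

**Theorem 3.** *In the Gaussian model with constant discourse, fix $k\ge2$ and let $d\to\infty$ with $L/d^2\to\lambda\in(0,\infty)$. Then*

$$d^{\,k-2}\Delta_k\longrightarrow\frac{(k+1)\lambda}{\mathbf E\,(1+\sqrt\lambda\,g)^{k+1}},\qquad g\sim\mathcal N(0,1).$$

*If instead $L/d^2\to\infty$, then $\Delta_2\to1$.*

The three theorems are proved in the Appendix. At the critical scale, pairs lose $3\lambda/(1+3\lambda)$ and triples lose about $4\lambda/\big(d(1+6\lambda+3\lambda^2)\big)$.

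The scale $d^2$ comes from quadratic deformations of the embeddings. The information about such a deformation is about $2L/d$. The pair statistic that detects it also contains a term cubic in the discourse, with variance about $6L^2/d^3$. Triples can subtract this term at little cost.

For $d=300$ and contexts of ten words, the values used by Bollegala et al. (2017), Theorem 2 bounds the loss of pairs by $0.15\%$. Within this model, higher orders have almost nothing to add there.

## 4 Learning Word Embeddings under General Priors

### 4.1 Long contexts

The special role of triples does not depend on Gaussianity. In the next theorem the discourse is a single vector $c\sim\mu$. We set aside directions in which $\phi$ and $\beta$ are both affine, since these only amount to an affine change of the discourse.

**Theorem 4.** *Suppose that the discourse is constant and that $\mu$ has a Lebesgue density and a finite second moment. Suppose that $\gamma$ has a continuous positive density and that $Z(c)<\infty$ for all $c$. Let $L\to\infty$.*

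*(a) For every direction in which $\phi$ and $\beta$ are not both affine, $I_3(f)/I(f)\to1$.*

*(b) There is such a direction, with $\beta=0$ and $\phi$ continuous and compactly supported, for which $\limsup I_2(f)/I(f)<1$.*

*Proof.* Let $m_c$ and $V_c$ be the mean and covariance of a word given $c$. Regressing on $x$ for each $c$, write

$$\psi(x,c)=f^\perp(x,c)+a(c)^\top(x-m_c),$$

where $f^\perp$ is conditionally orthogonal to affine functions of $x$. Put $J=\mathbf E(f^\perp)^2$. Since $\mu$ is not carried by a hyperplane, $J>0$ unless $\phi$ and $\beta$ are both affine.

*The information in the text.* Let

$$R_La=L^{-1/2}\,\mathbf E\Big[a(c)^\top\sum_t(x_t-m_c)\Bigm|x_1,\dots,x_L\Big].$$

We claim that $R_La\to0$ in $L^2$. Since $\|R_La\|_2^2\le\mathbf E\,a^\top V_ca$, we may assume that $a$ is bounded and compactly supported. The fourth moments of $R_La$ are then bounded, so convergence in $L^1$ suffices.

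Write $p_L=\prod_tp(x_t\mid c)$, and let $\mu(c)$ denote the density of $\mu$. Then

$$\|R_La\|_1=L^{-1/2}\int\Big|\int\mu(c)\,a(c)^\top\nabla_cp_L\,dc\Big|\,d\gamma^{L}.$$

Approximate $\mu a$ within $\epsilon$ in $L^1(dc)$ by a smooth field $u$ supported in a fixed ball. On that ball, $\int|\nabla_cp_L|\,d\gamma^L=O(\sqrt L)$. Integration by parts gives $\|R_La\|_1\le O(\epsilon)+L^{-1/2}\|\operatorname{div}u\|_1$, which proves the claim. Therefore

$$s_f=\mathbf E\Big[\sum_tf^\perp(x_t,c)\Bigm|x_1,\dots,x_L\Big]+o_{L^2}(\sqrt L),\qquad I(f)\le LJ+o(L).\tag{5}$$

*The information in triples.* Let $S=x_1+x_2+x_3$. Call $H(x_1,x_2,x_3)$ *admissible* if it is symmetric and square-integrable and $\mathbf E[H\mid S]=0$. Since $S$ is sufficient for $c$, such an $H$ has $\mathbf E[H\mid c]=0$. Put

$$h(x_1,c)=\mathbf E[H\mid x_1,c],\qquad U=\binom{L-1}{2}^{-1}\sum_{r<s<t}H(x_r,x_s,x_t).$$

Hoeffding's decomposition, conditionally on $c$, gives $\mathbf EU^2=L\,\mathbf Eh^2+O(1)$ and $\mathbf E\,s_fU=L\,\mathbf E\,h\psi$. Hence $\liminf I_3(f)/L\ge(\mathbf E\,h\psi)^2/\mathbf Eh^2$. By (5), part (a) follows once we show that $f^\perp$ lies in the closure of the linear space of these functions $h$.

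Let $g(x,c)\in L^2$ be orthogonal to every such $h$. Define

$$G(x,S)=\int g(x,c)\,\mu(dc\mid S),\qquad Y=\sum_{i=1}^3G(x_i,S).$$

Then $Y$ is orthogonal to every admissible $H$, including $Y-\mathbf E[Y\mid S]$. So $Y$ is a function of $S$. Because $\gamma$ has a positive density, for almost every $S$ the sum

$$G(x_1,S)+G(x_2,S)+G(S-x_1-x_2,S)$$

is constant almost everywhere in $(x_1,x_2)$.

Given $S$, the variables $x_1$ and $c$ are independent, and the density of $x_1$ is bounded below on compact sets. Hence $\int|g(x,c)|\,\mu(dc\mid S)$ is locally integrable in $x$ for almost every $S$. We may therefore differentiate the last sum as a distribution, once in $x_1$ and once in $x_2$. This shows that the Hessian of $G(\cdot,S)$ vanishes.

Let $\chi$ be a second partial derivative of a smooth compactly supported function. For almost every $S$ we have, with absolute convergence,

$$\int\Big(\int\chi(x)g(x,c)\,dx\Big)e^{S^\top c}Z(c)^{-3}\,\mu(dc)=0.$$

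By uniqueness of Laplace transforms, the inner integral vanishes for $\mu$-almost every $c$. Using a countable dense family of test functions, we conclude that $g(\cdot,c)$ is affine for almost every $c$. Thus $g\perp f^\perp$, which proves (a). It also shows that $I(f)/L\to J$.

*The information in pairs.* Fix $u\ne0$ and take $f=\eta(x)\,u^\top c$, with $\eta$ continuous and compactly supported. The regression formula gives

$$\Psi(c,c'):=\int f^\perp(x,c)\,p(x\mid c')\,d\gamma=u^\top c\int\eta(x)\big[p(x\mid c')-p(x\mid c)\,\ell_{c,c'}(x)\big]\,d\gamma,$$

where $\ell_{c,c'}(x)=1+(x-m_c)^\top V_c^{-1}(m_{c'}-m_c)$. This affine function is non-constant when $c\ne c'$.

Suppose that $\Psi$ were symmetric almost everywhere for every $\eta$ in a countable dense family. Then, for almost every $(c,c')$ and all $x$,

$$p(x\mid c')\big[u^\top c+u^\top c'\,\ell_{c',c}(x)\big]=p(x\mid c)\big[u^\top c'+u^\top c\,\ell_{c,c'}(x)\big].$$

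This would make $e^{x^\top(c'-c)}$ a rational function of $x$, which is impossible. So there are an $\eta$ and a bounded, compactly supported, antisymmetric function $b(c,c')$ with $\iint b\,\Psi\,d\mu\,d\mu\ne0$. Put

$$g(x,c)=\int b(c,c')\,\frac{p(x\mid c')}{p(x\mid c)}\,\mu(dc').$$

The ratio has conditional second moment $Z(2c'-c)Z(c)/Z(c')^2$, which is locally bounded. Hence $g\in L^2$, and $\mathbf E\,gf^\perp\ne0$.

By symmetry it suffices to consider $U=\sum_{s<t}H(x_s,x_t)$ with $H$ symmetric, $\mathbf EU=0$ and $\mathbf EU^2=L$. Write $H(x,c)$ and $H(c',c)$ for the averages of $H$ when one or both words are drawn from the indicated discourses. Let $h(x,c)=(L-1)\big(H(x,c)-H(c,c)\big)$. Hoeffding's decomposition gives

$$\mathbf Eh^2\le1,\qquad \|(L-1)H(c,c)\|_2\le2/\sqrt L.$$

Since $b$ is antisymmetric and $H(c',c)$ is symmetric, $\mathbf E\,gh=O(L^{-1/2})$ uniformly in $U$. By (5), $\mathbf E\,s_fU=L\,\mathbf E\,hf^\perp+o(L)$, also uniformly. Consequently

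$$\limsup \frac{I_2(f)}{L}\le J-\frac{(\mathbf E\,gf^\perp)^2}{\mathbf Eg^2}<J.\qquad∎$$

The statistics used in (a) have mean zero under every discourse law. They therefore remain unbiased estimating equations when $\mu$ is misspecified.

### 4.2 Clustered discourses

Theorem 1 needs Gaussian priors, and Theorem 4 needs long contexts. Without either, each additional order can be decisive.

**Theorem 5.** *Let $\gamma=\mathcal N(0,I_d)$. Let the constant discourse be $0$ with probability $1/2$, and otherwise uniform on the basis vectors $e_1,\dots,e_{d-1}$. Take $\beta=0$ and $\phi(x)=\eta(x^{(d)})e_1$, where $\eta$ has mean zero and variance one under $\mathcal N(0,1)$. Fix $\alpha>0$ and $k\ge2$, and let $L=\lceil d^\alpha\rceil$ with $d\to\infty$. Then $I_k(f)/I(f)$ tends to $0$ if $\alpha(k-1)<1$, and to $1$ if $\alpha(k-1)>1$.*

*Proof.* Put $q=\Pr[c=e_1]=1/(2d-2)$ and $\eta_t=\eta(x_t^{(d)})$. The $\eta_t$ are independent of $c$ and of the other coordinates of the words. By (3), $I(f)\le qL$.

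The statistic $U=\big(\sum_t\eta_t\big)\big(L^{-1}\sum_tx_t^{(1)}\big)^{k-1}$ belongs to $\mathcal U_k$. It satisfies

$$\mathbf E\,s_fU=(1+o(1))qL,\qquad \mathbf EU^2=(1+o(1))qL+O(L^{2-k}).$$

Thus $I_k(f)\sim qL$ when $\alpha(k-1)>1$. Applying this with a large $k$ shows that $I(f)\sim qL$ for every $\alpha$.

For the upper bound, let $\mathbf E_0$ denote expectation given $c=0$, and put $r_t=p(x_t\mid e_1)$. Every $U\in\mathcal U_k$ satisfies $\mathbf EU^2\ge\frac12\mathbf E_0U^2$ and

$$\mathbf E\,s_fU=q\sum_t\sum_{T\not\ni t}\mathbf E_0\Big[U\,\eta_tr_t\prod_{s\in T}(r_s-1)\Big].$$

Under $\mathbf E_0$, the functions multiplying $U$ are mutually orthogonal, with squared norms $e(e-1)^{|T|}$. Those with $|T|\ge k$ are orthogonal to $U$. Cauchy–Schwarz gives $I_k(f)=O(q^2L^k)$, so $I_k(f)/I(f)=O(L^{k-1}/d)$. ∎

## 5 Finite Vocabularies

Let $v_1,\dots,v_n$ be independent standard Gaussian vectors, and replace $\gamma$ in the Gaussian model by the uniform measure on them. Then (1) is the usual softmax, and a direction assigns an arbitrary displacement and bias to each word. Write $\Delta_k^{(n)}$ for the resulting loss.

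**Theorem 6.** *Fix $d\ge100$, $k\ge2$, $L$ and $K$. For every $\epsilon>0$, the probability that $\Delta_k^{(n)}\le\Delta_k+\epsilon$ tends to one as $n\to\infty$. If the discourse is constant, then $\Delta_k^{(n)}\to\Delta_k$ in probability.*

The proof is in the Appendix. For a finite vocabulary, $I$ and $I_k$ are matrices. With many independent contexts, their inverses on the identifiable parameters are the asymptotic covariances of maximum likelihood and of the optimally weighted method of moments (Hansen, 1982). A loss of $\Delta$ therefore means that $k$-way counts match the local asymptotic accuracy of maximum likelihood with at most $1/(1-\Delta)$ times as much text.

## 6 Conclusion

We determined how much information about word embeddings is retained by $k$-way co-occurrences. In the Gaussian random walk model, pairs suffice until the discourse persists for about $d^2$ words, and triples always suffice. Each further order reduces the worst-case loss by a factor of order $d$. For general continuous priors and long contexts, three is again the smallest efficient order, while clustered discourses can require any order.

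These results concern local statistical accuracy, and they do not give a global optimisation algorithm. Theorem 4 treats one direction at a time, and Theorem 6 gives no rate in the vocabulary size. We have not proved the sharp rates for discourses confined to the sphere.

## Appendix

### A.1 Reduction to one dimension

If $K=I$, the words are independent and every loss is zero, so assume $K\ne I$. Put

$$\sigma^2=1/d,\quad \omega=1+\sigma^2,\quad\kappa=\sigma^2/\omega,\quad \Sigma=\sigma^2K,\quad P=(I+\Sigma)^{-1},\quad M=I-P.$$

For a single coordinate of the words, $x\in\mathbb R^L$ has covariance $I+\Sigma$, and $\hat c=Mx$. For forms $p,q$ of degree $m$ in these $L$ variables, write $\langle p,q\rangle=\mathbf E[{:}p{:}\,{:}q{:}]$. Define

$$H_m=\sum_t\hat c_t^{\,m},\qquad p_{m,a}=\sum_t\big(a\,\hat c_tx_t^{m-1}+(1-a)x_t^m\big)-H_m,\qquad N_m=\min_{a\in\mathbb R}\|p_{m,a}\|^2.$$

Let $D_{m,k}$ be the squared distance from $H_m$ to the span of the degree-$m$ monomials with at most $k$ distinct variables. Lemma 3 will show that $N_m>0$ for $m\ge3$.

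**Lemma 2.** *For $k\ge2$, we have $\Delta_k=\sup_{m>k}D_{m,k}/N_m$.*

*Proof.* The space $\mathcal U_k$ is the orthogonal sum of its parts of each Wick degree. Its part of degree $m$ is spanned by the products ${:}T(x_{t_1},\dots,x_{t_m}){:}$, where $T$ is a tensor and at most $k$ positions are distinct. By Lemma 1 we may treat each degree separately. Degrees $m\le k$ lose nothing.

For a symmetric tensor $T$ and a scalar form $p$, let $T[p]$ be obtained by replacing each monomial $x_{t_1}\cdots x_{t_m}$ by ${:}T(x_{t_1},\dots,x_{t_m}){:}$. For any tensor $T'$, the permanent formula gives

$$\mathbf E\big[T[p]\ {:}T'(x_{t_1},\dots,x_{t_m}){:}\big]=\langle T,T'\rangle\,\langle p,x_{t_1}\cdots x_{t_m}\rangle.\tag{6}$$

Let $\bar A$ be the symmetrisation of $A$. Modulo $\mathcal U_2$, the score (4) equals $-(\bar A+B)[H_m]$. By (6), its squared distance from $\mathcal U_k$ is $|\bar A+B|^2D_{m,k}$.

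Again by (6), the projection of (4) onto the span of all $T[p]$ is $\bar A[p_{m,1}]+B[p_{m,0}]$. Let $\alpha_i$ and $\beta_i$ be the coordinates of $\bar A$ and $B$ in an orthonormal basis of symmetric tensors. Then

$$I(f)\ge\sum_i\|\alpha_ip_{m,1}+\beta_ip_{m,0}\|^2\ge|\bar A+B|^2N_m.\tag{7}$$

Equality holds for $A=aT$ and $B=(1-a)T$, with $T$ symmetric and $a$ the minimiser. ∎

### A.2 Three estimates

Let $\xi=x-\hat c=Px$ and $\Gamma=\operatorname{Cov}(\hat c)=\Sigma-M$. Then

$$\operatorname{Cov}(\xi,x)=I,\qquad \operatorname{Cov}(\xi)=P\preceq I,\qquad \operatorname{Cov}(\xi,\hat c)=M,\qquad 0\preceq M\preceq I.$$

The form $y_t=\hat c_t-\kappa x_t$ is independent of $x_t$ and has variance $\nu_t=\kappa-M_{tt}$. Since $\operatorname{Cov}(x)\succeq I$ and $\Gamma=\Sigma P\Sigma\preceq\Sigma^2$, we have

$$\sum_{s\ne t}M_{st}^2\le\nu_t\le\Gamma_{tt}\le\min(\sigma^2,\sigma^4\tau),\qquad\omega\nu_t\le\sigma^2.\tag{8}$$

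Write $V=\sum_t\nu_t$ and $\nu_*=\max_t\nu_t$. Since $M$ is not diagonal, $V>0$.

The squared norm of a form of degree $m$ is $m!$ times that of its symmetric tensor, and symmetrisation is a contraction. So a product of $m$ linear forms has squared norm at most $m!$ times the product of their variances. Likewise, if linear forms $z_t$ have covariance matrix at most $\theta I$ and the forms $h_t$ have degree $m-1$, then

$$\Big\|\sum_tz_th_t\Big\|^2\le m\theta\sum_t\|h_t\|^2.\tag{9}$$

The operator $\partial_s=\partial/\partial x_s$ is adjoint to multiplication by $\xi_s$. Hence (9) gives $\sum_s\|\partial_sp\|^2\le m\|p\|^2$ for $p$ of degree $m$. Applying this twice,

$$\sum_s\|\partial_s^2p\|^2\le m(m-1)\|p\|^2.\tag{10}$$

**Lemma 3.** *For $d\ge100$ and $m>k\ge2$:*

*(a)* $N_m\ge\frac1{15}(m-1)!\,\omega^{m-1}V$;

*(b)* $D_{m,k}\le(1.53+k\sigma^2)\,\sigma^{2(k-2)}\,(m-1)!\,\omega^{m+2}V$;

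*(c)* $D_{m,k}\le\binom mk^2m!\,\tau\,\sigma^{2(m-k)}\nu_*^{k-1}V$.

*Proof.* (a) With $b=1-a(1-\kappa)$, we have $p_{m,a}=\sum_t(ay_tx_t^{m-1}+bx_t^m)-H_m$. The summands with $t\ne s$ are affine in $x_s$, and $\partial_sy_s=-\nu_s$. Therefore

$$\frac{\partial_s^2p_{m,a}}{m-1}=\Big[a(m-2)y_sx_s^{m-3}+(mb-2a\nu_s)x_s^{m-2}-mM_{ss}^2(y_s+\kappa x_s)^{m-2}\Big]-m\sum_{t\ne s}M_{st}^2\,\hat c_t^{\,m-2}.$$

Put $R_s^2=(m-2)\,(m-2)!\,\omega^{m-3}\nu_s$. Distinct monomials in $x_s,y_s$ are orthogonal, and $M_{ss},\nu_s,\kappa\le0.01$. There are two cases.

- If $|a|\ge1/2$, the coefficient of $y_sx_s^{m-3}$ in the bracket has absolute value at least $0.49(m-2)$.
- If $|a|<1/2$, then $b\ge1/2$, and the coefficient of $x_s^{m-2}$ is at least $0.49m$.

In both cases the bracket has norm at least $0.49R_s$. By (8), the remaining term has norm at most

$$m\nu_s\sigma^{m-2}\sqrt{(m-2)!}\le m\sigma^{m-1}R_s\le0.03R_s.$$

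Now (10) gives

$$\|p_{m,a}\|^2\ge0.46^2\,\frac{m-2}{m}\,(m-1)!\,\omega^{m-3}V\ge\frac1{15}(m-1)!\,\omega^{m-1}V.$$

(b) Each monomial in the expansion of $y_t^jx_t^{m-j}$ has at most $j+1$ distinct variables. We may therefore use these forms freely for $j<k$.

Let $u_t=x_t/\omega$, so that $\hat c_t=y_t+\sigma^2u_t$ and $\xi_t=u_t-y_t$. In the binomial expansion of $\hat c_t^{\,m}$, replace $y_t^j$ by $y_t^{k-1}u_t^{j-k+1}$ whenever $j\ge k$. The error is divisible by $\xi_t$. It equals $-\xi_th_t$, where

$$h_t=\sum_{i=k-1}^{m-1}\theta_i\,y_t^iu_t^{m-1-i},\qquad \theta_i=\sum_{j>i}\binom mj\sigma^{2(m-j)}\le\omega^m.$$

By (9) with $z_t=\xi_t$, and by orthogonality of the monomials in $y_t,u_t$,

$$D_{m,k}\le m\sum_t\|h_t\|^2\le(m-1)!\,\omega^{m+1}\sum_t\sum_{i=k-1}^{m-1}\frac{m}{\binom{m-1}{i}}(\omega\nu_t)^i.$$

For $1\le i\le m-2$ the fraction is at most $3/2$. By (8), the inner sum is thus at most

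$$\omega\nu_t\big(1.52\,\sigma^{2(k-2)}+m\sigma^{2(m-2)}\big).$$

Finally, $m\sigma^{2(m-2)}\le(k+1)\sigma^{2(k-1)}$ for $m>k$.

(c) The remainder in Taylor's formula is

$$\hat c_t^{\,m}-\sum_{j<k}\binom mjy_t^j(\kappa x_t)^{m-j}=y_t^k\sum_{i=0}^{m-k}\binom{k-1+i}{i}(\kappa x_t)^i\,\hat c_t^{\,m-k-i}.$$

The coefficients on the right sum to $\binom mk$. Both families $(\kappa x_t)$ and $(\hat c_t)$ have variances at most $\sigma^2$ and covariance matrices at most $\sigma^2\tau I$. Every product on the right contains a factor from one of these families. Taking that factor as $z_t$ in (9) gives

$$\Big\|\sum_ty_t^k(\kappa x_t)^i\hat c_t^{\,m-k-i}\Big\|^2\le m!\,\tau\,\sigma^{2(m-k)}\sum_t\nu_t^k.$$

The triangle inequality completes the proof. ∎

### A.3 Proofs of Theorems 1–3

*Proof of Theorem 1.* Lemma 2 and Lemma 3(a,b) give

$$\Delta_k\le15\omega^3(1.53+k/d)\,d^{2-k}\le24(1+k/d)\,d^{2-k}.\qquad∎$$

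The lower bounds use two further observations. First, monomials in $\xi$ and monomials in $x$ with different exponents are orthogonal, because $\operatorname{Cov}(\xi,x)=I$. Second, applying (3) to ${:}cx^{m-1}{:}$ with $x=c+g$ gives

$$N_m\le L\big\|c\big((c+g)^{m-1}-c^{m-1}\big)\big\|^2=(m-1)!\,L\sigma^2\big(1+O_m(\sigma^2)\big).\tag{11}$$

For $m=3$ the right-hand side is $L(2\sigma^2+8\sigma^4)\le3L\sigma^2$.

*Proof of Theorem 2.* By Lemma 3(a,c),

$$D_{m,2}/N_m\le15\,m\binom m2^2\sigma^{2(m-2)}\tau\nu_*.$$

This bound is largest at $m=3$. Lemma 2 and (8) give the upper bound.

For the lower bound, note that $\hat c_r=\sum_t\Sigma_{rt}\xi_t$. Expand $H_3$ in the variables $\xi$, and let $W$ consist of the monomials with three distinct indices. Then $D_{3,2}\ge\langle H_3,W\rangle^2/\|W\|^2$. By inclusion–exclusion,

$$W=H_3-R,\qquad R=\sum_t\xi_t^2z_t,\qquad z_t=\sum_r\big(3\Sigma_{rt}^2\hat c_r-2\Sigma_{rt}^3\xi_t\big).$$

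We have $\|z_t\|\le4\sigma^5\tau$ and $\operatorname{tr}M^2\le\sigma^2L$. Hence (9) and the permanent formula give

$$\|R\|^2\le96\sigma^{10}\tau^2L,\qquad|\langle H_3,R\rangle|=6\Big|\sum_{s,t}M_{st}^2\operatorname{Cov}(\hat c_s,z_t)\Big|\le24\sigma^8\tau L.$$

Next, $\|H_3\|^2=6\sum_{s,t}\Gamma_{st}^3$. Writing $\circ$ for the entrywise product, the Schur product theorem gives

$$0\le\sum_{s,t}(\Sigma_{st}^3-\Gamma_{st}^3)=\operatorname{tr}\big[M(\Sigma\circ\Sigma+\Sigma\circ\Gamma+\Gamma\circ\Gamma)\big]\le3\sigma^4L.$$

For the random walk, $\tau\le\min(L,2/(1-\varrho))$, and $K_{st}\ge1/2$ whenever $|s-t|\le1/(2(1-\varrho))$. So every row of $K$ has at least $\tau/4$ entries of size at least $1/2$. It follows that $\tau L/32\le\sum_{s,t}K_{st}^3\le\tau L$.

For $d\ge1000$ and $\tau\ge1000d$, these estimates yield

$$\langle H_3,W\rangle\ge\sigma^6\tau L\Big(\frac6{32}-\frac{18d}{\tau}-\frac{24}{d}\Big)\ge\frac{\sigma^6\tau L}{7},\qquad\|W\|^2\le192\,\sigma^6\tau L\,(1+\sigma^4\tau).$$

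Together with $N_3\le3L\sigma^2$, this gives $\Delta_2\ge10^{-5}\sigma^4\tau/(1+\sigma^4\tau)$. ∎

*Proof of Theorem 3.* By Lemma 3(a,c) and $\binom mk\le2^m$, we have $D_{m,k}/N_m=O(Ld^{-k-1})=o(d^{2-k})$ uniformly in $m\ge k+2$. It remains to treat $m=k+1$.

Every entry of $M$ equals $u=1/(L+d)$. The orthogonal complement of the monomials with at most $k$ distinct variables is spanned by the square-free monomials in $\xi$. By symmetry, the projection of $H_m$ onto this complement is a multiple of

$$W=\sum_{t_1<\dots<t_m}\xi_{t_1}\cdots\xi_{t_m}.$$

Write $(L)_m=L(L-1)\cdots(L-m+1)$. The permanent formula gives $\langle H_m,W\rangle=L\,(L)_m\,u^m$. Summing over pairs of $m$-tuples $s,t$, each with distinct entries, it also gives

$$\|W\|^2=\frac1{m!}\sum_{s,t}\prod_{i=1}^m(\delta_{s_it_i}-u)=\frac{(L)_m}{m!}\sum_{j=0}^m\binom mj(-u)^j(L-m+j)_j=\frac{(L)_m}{m!}\,\mathbf E(1-uG)^m.$$

Here $G$ has the Gamma distribution with shape $L-m+1$ and scale one. Therefore

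$$D_{m,k}=\frac{m!\,L^2\,(L)_m\,u^m}{\mathbf E(L+d-G)^m}.\tag{12}$$

We have $(L)_mu^m\to1$. The cumulants of $(L+d-G)/d$ converge to those of $1+\sqrt\lambda\,g$, and so do its moments.

To evaluate $N_m$, write $x_t=\bar x+z_t$, where the average $\bar x$ is independent of the $z_t$ and has variance at least $\sigma^2$. The parts of $p_{m,a}$ of different degrees in $z$ are orthogonal. Its parts of degrees $m$ and $m-1$ are

$$(1-a)\sum_tz_t^m\qquad\text{and}\qquad\big(aLu+(1-a)m\big)\,\bar x\sum_tz_t^{m-1}.$$

For fixed $j\ge2$, we have $\|\sum_tz_t^j\|^2\sim j!\,L$. Hence, uniformly in $a$,

$$\|p_{m,a}\|^2\ge(1-o(1))(m-1)!\,L\Big[m(1-a)^2+\sigma^2\big(aLu+(1-a)m\big)^2\Big].$$

Since $Lu\to1$, the minimum of the bracket is $(1-o(1))\sigma^2$. With (11), this gives $N_m\sim(m-1)!\,L/d$. Dividing (12) by $N_m$ proves the limit.

If $L/d^2\to\infty$ and $m=3$, the denominator in (12) is $(d+2)^3+(3d+4)(L-2)\sim3dL$. So $D_{3,2}\sim2L/d$, and (11) gives $\Delta_2\to1$. ∎

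### A.4 Proof of Theorem 6

We write $\mathbf E_n$ for expectation in the finite model, and keep $\mathbf E$ and $\hat c_t$ for the Gaussian model. Gaussian conditional expectations of polynomials are polynomials, so they can be evaluated in either model. Let $\rho_n$ and $\rho$ be the laws of a single word. Implied constants may depend on $d$, $L$, $K$ and the polynomial in question.

*Step 1: the partition function.* For $z\in\mathbb C^d$, put

$$e(v,z)=\exp(v^\top z-z^\top z/2),\qquad h_n(z)=\frac1n\sum_ie(v_i,z)-1.$$

The variance of $h_n(z)$ is at most $e^{|z|^2}/n$. Since $h_n$ is holomorphic, $|h_n(z)|^2$ is at most its average over the unit ball around $z$. Markov's inequality and a Gaussian tail bound show that, with probability tending to one,

$$\sup_{|z|^2\le(\log n)/4}|h_n(z)|\le n^{-1/4},\qquad\max_i|v_i|^2\le3\log n.$$

Passing to subsequences, we fix a realisation for which these bounds hold eventually. We also assume the strong law of large numbers for the countably many functions used below. For real $c$ and any $\epsilon\in(0,1)$, we have $e(v_i,c)\le n^{3\epsilon/2}e^{(1-\epsilon)|v_i|^2/2}$. Hence $1+h_n(c)\le n^{o(1)}$ uniformly in real $c$.

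Let $\mathcal G$ be the event $\max_t|c_t|^2\le(\log n)/5$. Because $d\ge100$, any polynomial in the norms of the discourses has integral at most $n^{-10+o(1)}$ outside $\mathcal G$. On $\mathcal G$, the word $v_i$ has conditional probability $(1+O(n^{-1/4}))e(v_i,c_t)/n$. The conditional moment generating function of $x_t-c_t$ is

$$e^{z^\top z/2}\,\frac{1+h_n(c_t+z)}{1+h_n(c_t)}.$$

By Cauchy's estimates, each of its moments is within $O(n^{-1/4})$ of the Gaussian value on $\mathcal G$. Also, uniformly in $i$,

$$\rho_n(v_i)=\frac{1+o(1)}{n}\,\frac{d\rho}{d\gamma}(v_i)\ge\frac1{2n}.\tag{13}$$

*Step 2: posteriors.* Let $q$ be a polynomial in the words and discourses, and let $T$ be a set of positions. We claim that

$$\max_{t,i}\ \mathbf E_n\Big[\big(\mathbf E_n[q\mid x_T]-\mathbf E[q\mid x_T]\big)^2\Bigm|x_t=v_i\Big]\to0.\tag{14}$$

By Step 1 we may first integrate out the words outside $T$. Consider the measure $\mu(dc)\prod_{t\in T}\big(e(x_t,c_t)/n\big)$ on the finite vocabulary. Its posterior is exactly the Gaussian one. On $\mathcal G$ it agrees with the true law up to a factor $1+O(n^{-1/4})$. Outside $\mathcal G$, both measures have mass $O(n^{-9})$, even with polynomial weights.

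By Markov's inequality, except on an event of probability $O(n^{-8})$, both posteriors put weighted mass at most $1/n$ outside $\mathcal G$. The two conditional expectations then differ by $O(n^{-1/5})$. Their fourth moments are at most $n^{o(1)}$, so the exceptional event contributes at most $n^{-4+o(1)}$ to the second moment. By (13), conditioning on one word costs a factor of at most $2n$. This proves (14).

*Step 3: directions with no information.* Let $\mathcal N_0$ be spanned by constant biases, common translations and infinitesimal rotations of the embeddings. These directions have zero score in both models. They are the only such directions in the Gaussian model, as we check degree by degree in (4).

- For $m=1$, the score is $B(\sum_t\xi_t)$, so $B=0$.
- For $m=2$, the forms $p_{2,1}=x^\top MPx$ and $p_{2,0}=x^\top(I+M)Px$ are linearly independent. The first inequality in (7) gives $\bar A=B=0$.
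- For $m\ge3$, (7) gives $\bar A+B=0$. Choose $s\ne t$ with $M_{st}\ne0$. The part of (4) that is linear in $x_s$ and of degree $m-1$ in $x_t$ gives $A(\cdot,x,\dots,x)=0$. Hence $B=0$.

*Step 4: limits of directions.* Write $f(x,c)=\tilde\beta(x)+\phi(x)^\top(c-\kappa x)$ and $F=(\tilde\beta,\phi)$. Define

$$Q(f)=\int\big(L\tilde\beta^2+V|\phi|^2\big)\,d\rho=\sum_t\mathbf Ef(x_t,\hat c_t)^2,$$

and define $Q_n$ by the same integral against $\rho_n$. Choose directions $f_n$ that attain $\Delta_k^{(n)}$, are $Q_n$-orthogonal to $\mathcal N_0$ and have $Q_n(f_n)=1$. Pass to a subsequence along which $\int F_nq\,d\rho_n$ converges for every polynomial $q$. By the Riesz theorem, the limits equal $\int Fq\,d\rho$ for a direction $f$ with $Q(f)\le1$ that is orthogonal to $\mathcal N_0$.

For every polynomial $q$ in the words and discourses, we claim that

$$\mathbf E_n[F_n(x_t)q\mid c_1,\dots,c_L]\to\mathbf E[F(x_t)q\mid c_1,\dots,c_L]\quad\text{in }L^2(\mu).\tag{15}$$

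Indeed, the two sides are $\int F_n(v)r_n(v,c)\,d\rho_n$ and $\int F(v)r(v,c)\,d\rho$ for certain kernels $r_n$ and $r$. The kernel $r$ is a polynomial times the density of $\mathcal N(c_t,I_d)$ with respect to $\rho$, so it lies in $L^2(\rho\otimes\mu)$. Step 1 gives $\|r_n-r\|_{L^2(\rho_n\otimes\mu)}\to0$.

By (13) and the law of large numbers, the distance from $r$ to any polynomial in $L^2(\rho_n\otimes\mu)$ converges to the corresponding distance in $L^2(\rho\otimes\mu)$. We may therefore replace both kernels by one polynomial at arbitrarily small cost. For a polynomial kernel, (15) follows from the definition of $F$.

*Step 5: the upper bound.* By (14), the score of $f_n$ equals $Y_n-\mathbf E_n[\zeta_n\mid x_1,\dots,x_L]+o_{L^2}(1)$, where

$$Y_n=\sum_tf_n(x_t,\hat c_t),\qquad\zeta_n=\sum_t\mathbf E_n[f_n(x_t,c_t)\mid c_t].$$

Note that $Y_n$ is a pair statistic. Define $Y$ and $\zeta$ in the same way from $f$. By (15), $\zeta_n\to\zeta$ in $L^2(\mu)$.

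Approximate $\zeta$ within $\epsilon$ by a polynomial, and let $q$ be the Gaussian conditional expectation of that polynomial given the words. By (14), the two scores are within $\epsilon+o(1)$ of $Y_n-q$ and $Y-q$ respectively. The Gaussian projection of $q$ onto $\mathcal U_k$ is a sum of polynomials in at most $k$ words each, and norms of polynomials converge. Letting $\epsilon\to0$,

$$\limsup\big(I^{(n)}(f_n)-I_k^{(n)}(f_n)\big)\le I(f)-I_k(f)\le\Delta_kI(f).\tag{16}$$

Now expand $\mathbf E_n(Y_n-q)^2$. The diagonal terms of $Y_n^2$ sum to $1+o(1)$, by (14) with $T=\{t\}$. Every other term converges to its Gaussian counterpart by (15), because the words are independent given the discourses. Therefore

$$I^{(n)}(f_n)\to1-Q(f)+I(f).$$

This limit is at least $I(f)$. It is also positive, since $I(f)=0$ forces $f=0$ by Step 3. With (16), we obtain $\limsup\Delta_k^{(n)}\le\Delta_k$.

*Step 6: constant discourse.* Assume $k<L$, as otherwise both losses vanish. Fix a polynomial direction $f$ with $I(f)>0$. By Steps 1 and 2, its score in the finite model is $s_f+o_{L^2}(1)$. Let the polynomial $W$ be $s_f$ minus its Gaussian projection onto $\mathcal U_k$. By (14), $\mathbf E_n[W\mid x_T]\to0$ in $L^2$ whenever $|T|=k$.

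Consider $U=\sum_{|T|=k}h(x_T)$ with $h$ symmetric. All cross terms in $\mathbf E_nU^2$ are non-negative, because

$$\mathbf E_n\,h(x_T)h(x_{T'})=\mathbf E_n\big(\mathbf E_n[h(x_T)\mid c,x_{T\cap T'}]\big)^2.$$

Thus $\|h\|_2\le\|U\|_2$, and $|\mathbf E_nWU|=o(1)\|U\|_2$ uniformly in $h$. So the projection of $W$ onto the finite $k$-way statistics tends to zero. The loss in the direction $f$ therefore converges to its Gaussian value. Taking the supremum over polynomial $f$ gives $\liminf\Delta_k^{(n)}\ge\Delta_k$. ∎
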